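# The Freshness Game Without Secrecy: Multi-User Scheduling Against an Adversary That Knows the Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) sends updates to $k$ out of $N$ users in each of $T$ time slots. An adversary blocks at most $k_a<k$ users per slot and makes at most $\alpha T$ blocks in total. This is the general setting of the freshness game of Banerjee and Ulukus, whose guarantees rely on random choices that the adversary cannot see. We study what can be achieved without this secrecy when the BS learns of each block after $\tau$ slots, where $\tau=T$ means no feedback. Let $k$, $k_a$ and $\alpha$ be fixed, and let $4N\le\tau\le T$. For $k_a\ge2$, we show that the best deterministic algorithm has worst-case average age $\Theta(T/N+N^{1/k_a}\tau^{1-1/k_a})$. For $k_a=1$, we show that the best randomized algorithm has age $\Theta(T/N+N\log(\tau/N))$ against a reactive adversary, which sees the current transmissions. Our main result is that, for $k_a=1$, the age of every deterministic algorithm exceeds $N\log(\tau/N)$ by a factor that tends to infinity with $\tau/N$. The reason is that no schedule stays within a constant factor of Turán's bound at most time scales. We also give a deterministic algorithm, built from affine planes, that loses only a factor $O(\log\log(\tau/N))$ in this term.

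**Index Terms.** Age of information, jamming adversary, deterministic scheduling, delayed feedback, Turán's theorem, Ramsey's theorem.

## I. Introduction

In monitoring and control, a user acts on the last update that it has received. The time since that update was generated is the *age of information* [1]. An outage adds to the cumulative age in proportion to the square of its length. Thus, a jammer with little energy can do much harm by keeping a few users unserved for a long time.

Banerjee and Ulukus [2] formulated this conflict as a game between a BS and an energy constrained adversary. When one user is served per slot, they showed that every deterministic algorithm has age at least $\alpha^2T/2$, while uniform random scheduling has age of order $N+T/N$. They then allowed $k$ transmissions and $k_a$ blocks per slot [2, Sec. V]. That section treats stationary randomized policies, and its conclusions do not depend on $k_a$. Related papers study power constraints on both players [3], competitive ratios under unconstrained adversarial channels [4], and imperfect feedback over stochastic channels [5].

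The closest work in technique is by Dolev, Gilbert, Guerraoui and Newport [6]. They used Turán's theorem to find the time that a fixed multi-channel schedule needs to spread all but a given fraction of a set of messages when one channel is jammed per round. They also gave upper bounds for several jammed channels; see [7] for further results. Their problem has one starting time and one target fraction. The age depends on time windows of every position and every length, and one schedule has to serve them all.

In this paper, we ask how far the deterministic bound of [2] can be improved when $k>k_a$. For comparison, we also consider randomized algorithms facing a reactive adversary. We allow a feedback delay $\tau$. The information structure of [2] is $\tau=1$, and an order of service fixed in advance is $\tau=T$.

First, we find the optimal order of the age against a reactive adversary for every fixed $k_a$ and all $k>k_a$ (Theorems 1 and 2). Next, we attain the same order deterministically when $k_a\ge2$ (Theorem 3). Finally, for $k_a=1$, we show that determinism costs at most a doubly logarithmic factor (Theorem 4) and that, for fixed $k$, this cost is not bounded by any constant (Theorem 5). For example, with $k,k_a,\alpha$ fixed, no feedback, and $T=N^2$, the optimal ages are as follows.

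| | Randomized BS, reactive adversary | Deterministic BS |
|---|---|---|
| $k\le k_a$ (as in [2, Lemma 1]) | $\Theta(N^2)$ | $\Theta(N^2)$ |
| $k>k_a\ge2$ | $\Theta(N^{2-1/k_a})$ | $\Theta(N^{2-1/k_a})$ |
| $k>k_a=1$ | $\Theta(N\log N)$ | $\omega(N\log N)$ and $O(N\log N\log\log N)$ |

We do not determine the exact order of the last entry.

## II. System Model and Problem Formulation

### A. Communication Network Model

We write $r=k_a$. In slot $t$, the BS schedules a set $S_t$ of $k$ users and the adversary blocks a set $B_t$, subject to

$$|B_t|\le r,\qquad \sum_{t=1}^T|B_t|\le\alpha T,\tag{1}$$

where $0<\alpha<1$. The users in $S_t\setminus B_t$ receive a fresh update. The ages start at $a_i(1)=1$. If $i\in S_t\setminus B_t$, then $a_i(t+1)=1$, and otherwise $a_i(t+1)=a_i(t)+1$. The average age is

$$\Delta=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E[a_i(t)].$$

An algorithm has *delay* $\tau$ if $S_t$ is a function of $B_1,\dots,B_{t-\tau}$ and, if the algorithm is randomized, of its private randomness. Whenever a construction below names fewer than $k$ users, we add arbitrary ones.

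If $r\ge k$, an adversary that knows $S_t$ can block every transmission in the first $\lfloor\alpha T/k\rfloor$ slots. This forces $\Delta\ge\alpha^2T/(2k^2)$, while $\Delta\le T$ always holds. Hence, we assume throughout that

$$1\le r<k\le N,\qquad 1\le\tau\le T,\qquad T\ge N/k.$$

### B. Problem Formulation

We study two minimax ages over algorithms with delay $\tau$.

- $\Delta_{\rm det}$ is the minimum, over deterministic algorithms, of the maximum age over blocking sequences that satisfy (1).
- $\Delta_{\rm re}$ is the infimum, over randomized algorithms, of the supremum of the age over *reactive* adversaries. Such an adversary may randomize, sees $S_1,\dots,S_t$ before choosing $B_t$, and always satisfies (1).

Against a deterministic algorithm, a reactive adversary only produces a distribution over feasible blocking sequences. Thus, $\Delta_{\rm re}\le\Delta_{\rm det}$.

We define

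$$n=\frac Nk,\qquad D=\Big\lceil\frac\tau n\Big\rceil,\qquad \Phi(D)=\sum_{j=1}^Dj^{-1/r},\qquad \Psi=n+\frac TN+\frac nk\,\Phi(D).$$

Here, $n$ is the length of a round robin cycle, and $D$ is the delay measured in cycles. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $r$ and $\alpha$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Logarithms are to base 2. Note that $\Phi(D)\asymp\log(2D)$ for $r=1$, and $\Phi(D)\asymp D^{1-1/r}$ for $r\ge2$.

## III. Analysis of Age Against a Reactive Adversary

A *window* is a nonempty interval of slots. A user is *starved* in a window $W$ if it receives no update in $W$, and $u(W)$ is the number of such users. The first lemma is a sample path form of the train expansion in [2].

**Lemma 1.** *On every sample path,*

$$\sum_{t=1}^T\sum_{i=1}^Na_i(t)=NT+\sum_{W\subseteq[1,T-1]}u(W).\tag{2}$$

*Moreover, for $t\in W$, the set $S_t$ contains at most $r$ users that are starved in $W$.*

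**Proof:** User $i$ is starved in exactly $a_i(t)-1$ windows that end at slot $t-1$, which gives (2). A starved user in $S_t$ must belong to $B_t$. ∎

The next theorem gives a universal lower bound. The adversary ranks the users at random, as in the standard proof of the Caro–Wei form of Turán's theorem [8].

**Theorem 1.** $\Delta_{\rm det}\ge\Delta_{\rm re}\gtrsim\Psi$.

**Proof:** We treat the three terms of $\Psi$ separately.

At slot $t$, at most $k$ users have any given age less than $t$. Thus, for $t\ge T/2\ge n/2$, at least half of the users have age at least $n/2$. This gives $\Delta\ge n/8$. Blocking one user in the first $\lfloor\alpha T\rfloor$ slots gives, as in [2, Lemma 2],

$$\Delta\ge\frac{\alpha^2T}{2N}.\tag{3}$$

If $D\le8$, the third term of $\Psi$ is at most $8n$. If $D>8$ and $\alpha n<4$, it is at most $nD/k\le2n\tau/N\lesssim T/N$. Hence, assume that $D>8$ and $\alpha n\ge4$, and let $m=\lfloor\alpha n/4\rfloor\ge\alpha n/8$.

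Divide the horizon into frames of $\tau$ slots. In each complete frame, the adversary draws a fresh uniform ranking of the users and calls the first $m$ users *targets*. A target is *active* in a slot if it is scheduled there and has so far been scheduled at most $4\tau/n$ times in the frame, counting that slot. The adversary blocks the first $r$ active targets, or all of them if there are fewer. This uses at most $4m\tau/n\le\alpha\tau$ blocks per frame, so (1) holds.

Because of the delay, the sets scheduled in a frame are independent of the ranking for that frame. Condition on these sets, and fix a window $W$ of length $L\ge n$ in the frame. By Markov's inequality, at least $N/2$ users are scheduled at most $4\tau/n$ times in the frame and at most $4L/n$ times in $W$.

Suppose that such a user has rank $j\le m$. It can be served in a slot only if $r$ of the other $k-1$ scheduled users precede it in the ranking. Hence, the conditional probability that it is served in $W$ is at most

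$$\frac{4L}n\binom{k-1}r\Big(\frac{j-1}{N-1}\Big)^r\le\frac{4L}n\Big(\frac{j-1}n\Big)^r.$$

This is at most $1/2$ when $j-1\le n(n/(8L))^{1/r}$. At least $(\alpha n/8)(n/L)^{1/r}$ ranks $j\le m$ satisfy this condition, and each rank has probability $1/N$. Therefore,

$$\mathbb E[u(W)]\ge\frac{\alpha n}{32}\Big(\frac nL\Big)^{1/r}.$$

There are at least $T/(2\tau)$ complete frames. For $L\le\tau/2$, each of them has at least $\tau/2$ windows of length $L$ that avoid its last slot. Now, (2) and $D>8$ give

$$\Delta\ge\frac\alpha{128k}\sum_{n\le L\le\tau/2}\Big(\frac nL\Big)^{1/r}\gtrsim\frac nk\,\Phi(D).\qquad∎$$

For the upper bounds, we first design schedules that use no feedback. A *timetable* is an infinite, possibly random, sequence of $k$-sets of users. A non-increasing function $g$ is a *profile* of the timetable if, for any $L$ consecutive entries, the expected number of users that receive nothing from these entries is at most $g(L)$. This must hold for every adversary that blocks at most $r$ users in each entry without seeing the later random choices. We write $\|g\|=\sum_{L=0}^\tau g(L)$.

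The following lemma uses the feedback to handle windows longer than the delay.

**Lemma 2.** *Given a timetable with profile $g$, there is an algorithm with delay $\tau$ that achieves*

$$\Delta\lesssim n+\frac TN+\frac{\|g\|}N$$

*against every reactive adversary. The algorithm is deterministic if the timetable is.*

**Proof:** We may assume $g\le N$. The odd slots follow the timetable. For the even slots, use frames of length $F=2\max(\tau,\lceil n\rceil)$. During frame $f\ge3$, the BS knows the ages at the end of frame $f-2$. It lists the users in decreasing order of these ages and cuts the list into consecutive groups of $k$, the last one possibly smaller. It schedules each group in one even slot of frame $f$. The remaining even slots are arbitrary.

Fix a starting slot $s$, and let $e_f=(u([s,fF])-r)^+$. If $s\le(f-2)F$, the users starved in $[s,(f-2)F]$ form a prefix of the list for frame $f$. Write its size as $mk+i$ with $0\le i<k$. At most $mr+\min(i,r)$ of these users remain starved after frame $f$, and

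$$mr+\min(i,r)-r\le\frac rk(mk+i-r).$$

Thus, $e_f\le\frac r{r+1}e_{f-2}$.

Choose $f_0$ so that $[s,f_0F]$ has length between $F$ and $2F$. A window of length $L$ contains at least $\lfloor L/2\rfloor$ consecutive timetable entries. Hence, the windows $[s,t]$ with $t\le f_0F$ contribute at most $2\sum_{L=0}^Fg(L)$ to the expectation of (2). By the geometric decay of $e_f$, the windows $[s,t]$ with $t>f_0F$ contribute at most $rT+2(r+1)F\,g(F/2)$.

Since $g$ is non-increasing, the total for the starting slot $s$ is

$$\lesssim T+\sum_{L=0}^{F/2}g(L)\lesssim T+\|g\|+Nn.$$

Summing over $s$ and dividing by $NT$ proves the lemma. ∎

Next, we show that Theorem 1 is tight for $\Delta_{\rm re}$.

**Theorem 2.** $\Delta_{\rm re}\asymp\Psi$. *For $\tau=T$, this order is attained by scheduling an independent uniform $k$-set in each slot.*

**Proof:** Consider the timetable of independent uniform $k$-sets, and fix a starting entry. Let $u_L$ be the number of users that receive nothing from the first $L$ entries, and let $x_L=(u_L-r)^+/n$. If the next entry contains $X$ of these users, then $x_{L+1}\le x_L-(X-r)^+/n$.

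Condition on the past, with $x_L=x$. Since $\mathbb E[X]\ge x$, we have $\mathbb E[(X-r)^+]\ge x-r$. For a second bound, draw the next entry one user at a time, and form $r+1$ batches of $\lfloor k/(r+1)\rfloor\ge k/(2r+2)$ draws. While at most $r$ of the $u_L$ users have been drawn, each draw finds another one with probability at least $x/k$. Proceeding batch by batch gives

$$\mathbb P(X\ge r+1)\ge\big(1-e^{-x/(2r+2)}\big)^{r+1}.$$

Using the first bound for $x\ge2r$ and the second otherwise, we obtain

$$\mathbb E[(X-r)^+]\gtrsim\min(x,x^{r+1})\ge\varphi(x):=\frac{x^{r+1}}{(1+x)^r}.$$

The function $\varphi$ is convex, because $\varphi''(x)=r(r+1)x^{r-1}/(1+x)^{r+2}$. Also, $\varphi(x)\ge2^{-r}\min(x,x^{r+1})$. By Jensen's inequality, $y_L=\mathbb E[x_L]$ satisfies

$$y_0\le k,\qquad y_{L+1}\le y_L-\frac cn\min(y_L,y_L^{r+1}),$$

where $c\in(0,1)$ depends only on $r$.

While $y_L\ge1$, each step multiplies it by at most $1-c/n$. Once $0<y_L<1$, each step increases $y_L^{-r}$ by at least $c/n$. Distinguishing whether $y_{\lfloor L/2\rfloor}\ge1$, we obtain the profile

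$$g(L)=r+Ne^{-c\lfloor L/2\rfloor/n}+n\Big(1+\frac{cL}{2n}\Big)^{-1/r}.$$

Hence, $\|g\|\lesssim\tau+Nn+n^2\Phi(D)\le N\Psi$. Lemma 2 and Theorem 1 give the first claim. For $\tau=T$, (2) shows that the timetable alone achieves $\Delta\le1+\|g\|/N\lesssim\Psi$. ∎

## IV. Analysis of Age for Deterministic Algorithms

We first reduce the design problem to the case $k=r+1$. Let $h=\lfloor k/(r+1)\rfloor$, and let $M=(r+1)4^m$ with the least $m\ge0$ such that $M\ge N/h$. Then, $M\asymp n$.

A *pattern* is an infinite sequence of $(r+1)$-subsets of $[M]=\{1,\dots,M\}$. Let $\beta(L)$ be the largest size of a subset of $[M]$ that contains none of some $L$ consecutive terms of the pattern. We write $\|\beta\|=\sum_{L=0}^\tau\beta(L)$.

**Lemma 3.** *Every pattern gives $\Delta_{\rm det}\lesssim n+T/N+\|\beta\|/N$.*

**Proof:** Split the users into $M$ bundles of at most $h$ users each. The odd entries of the timetable follow the pattern, scheduling the $r+1$ bundles named by each term. The even entries schedule the bundles one at a time in cyclic order.

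Consider $L\ge2M$ consecutive entries. Every bundle is scheduled, so every bundle has at most $r$ starved users. Also, the set of bundles that have a starved user contains none of the pattern terms used, since otherwise $r+1$ starved users would be scheduled together. Thus, we may take $g(L)=N$ for $L<2M$, and $g(L)=\min(N,r\beta(\lfloor L/2\rfloor))$ otherwise. Then, $\|g\|\lesssim Nn+\|\beta\|$, and Lemma 2 applies. ∎

The next theorem shows that, for $r\ge2$, it suffices to interleave partition constructions of the Turán type at geometrically decreasing rates.

**Theorem 3.** *If $r\ge2$, then*

$$\Delta_{\rm det}\asymp n+\frac TN+\frac nk\,D^{1-1/r}.$$

**Proof:** Theorem 1 gives the lower bound. Let $J\le m$ be the largest integer with $4^{rJ}\le D$. For $0\le j\le J$, *thread* $j$ splits $[M]$ into groups of size $(r+1)4^j$ and cycles through all $(r+1)$-subsets of these groups. Its period is at most $(r+1)^rM4^{rj}$. A set that contains none of its terms has at most $r$ elements in each group, and so at most $M4^{-j}$ elements in total.

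Give thread $j$ the pattern positions congruent to $2^{J-j}$ modulo $2^{J-j+1}$. These classes are disjoint, and unused positions are filled arbitrarily. Then,

$$\beta(L)\le M4^{-j}\quad\text{for}\quad L\ge L_j:=2^{J-j+1}(r+1)^rM4^{rj}.$$

Since $r\ge2$,

$$\|\beta\|\lesssim\sum_{j=0}^JM4^{-j}L_j+\tau M4^{-J}\lesssim M^24^{(r-1)J}+\tau M4^{-J}.$$

The first term is $\lesssim n^2D^{1-1/r}$. If $J=m$, the second term equals $(r+1)\tau$. Otherwise, $4^{-J}<4D^{-1/r}$ and $\tau\le nD$, so the second term is also $\lesssim n^2D^{1-1/r}$. Lemma 3 completes the proof. ∎

## V. The Setting With One Block per Slot

Now let $r=1$. Every dyadic window length between $n$ and $\tau$ then contributes equally to the bound in Theorem 1. One thread per length would slow each thread by a factor $\log D$, and would give $\log^2D$ in place of $\log D$.

### A. Upper Bound

In the following construction, one thread serves many lengths. It iterates the classical covering of pairs by the lines of an affine plane; see, e.g., [9].

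**Theorem 4.** *If $r=1$, then*

$$\Delta_{\rm det}\lesssim n+\frac TN+\frac nk\log(2D)\log\log(4D).$$

**Proof:** Here, $M$ is a power of two. Let $J\ge1$ be the largest integer with $2^J\le\min(M,2D)$. Let $s=\lceil\log(J+1)\rceil$ and $q=2^s$.

For every set $X$ of size $2^j$, $1\le j\le J$, we define a list $\mathcal L(X)$ of $\ell_j$ perfect matchings of $X$ that together contain all pairs in $X$.

- If $j<2s$, identify $X$ with $\mathbb F_2^j$ and list the matchings $x\leftrightarrow x+a$ for $a\ne0$. Then, $\ell_j=2^j-1$.
- If $j\ge2s$, split $X$ into $q^2$ equal cells, indexed by the points of $\mathbb F_q^2$. Each of the $q+1$ parallel classes of lines splits $X$ into $q$ parts of size $2^{j-s}$. Every pair in $X$ lies in one part for at least one class. For each class in turn, run the lists of its $q$ parts side by side. Then, $\ell_j=(q+1)\ell_{j-s}$.

Since $j\le q$, we have $\ell_j\le2^j(1+1/q)^j\le3\cdot2^j$.

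A *$j$-block* is a sequence of $\ell_j$ perfect matchings of $[M]$ obtained by partitioning $[M]$ into sets of size $2^j$ and running their lists side by side. A subset of $[M]$ that contains no pair of a $j$-block has at most $M2^{-j}$ elements. By construction, for $j\ge2s$, a $j$-block is a concatenation of $(j-s)$-blocks.

Thread $j$ repeats one $j$-block forever. We use only the threads $j\in[1,J]$ with $j<s$ or $j>J-s$, so there are at most $2s$ of them. For every $j\in[1,J]$, one of these threads is a concatenation of $j$-blocks. Indeed, for $j<s$ take thread $j$, and for $j\ge s$ take the thread in $(J-s,J]$ whose index is congruent to $j$ modulo $s$.

Write each matching as $M/2$ consecutive pairs, and interleave the threads in cyclic order. Any $L_j=6sM2^j$ consecutive terms of this pattern contain at least $3M2^j$ consecutive terms of each thread, and therefore a complete $j$-block. Thus,

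$$\|\beta\|\le\sum_{j=1}^JM2^{-(j-1)}L_j+(\tau+1)M2^{-J}\lesssim sJn^2+\tau.$$

In the last step, we used that either $2^J=M$ or $2^J>D$. Finally, $J\le\log(2D)$ and $s\lesssim\log\log(4D)$, so Lemma 3 gives the result. ∎

By Theorems 1, 3 and 4, whenever $\tau\lesssim n$, we have $\Delta_{\rm det}\asymp N/k+T/N$ for every $r<k$. This includes the case $\tau=1$ of [2].

### B. Lower Bound

We now show that the factor $\log\log(4D)$ in Theorem 4 cannot be replaced by a constant. Join two users by an edge if they are scheduled together in a window. With one block per slot, the adversary can starve any independent set of this graph. On $M$ vertices with at most $dM$ edges, Turán's theorem gives an independent set of order $M/d$, and disjoint cliques show that this is tight for a single window.

We prove that it cannot be tight at most time scales. A graph with no large independent set has many edges inside small clusters. Ramsey's theorem lets us remove these edges by passing to a subset of the users and a shorter window. Each removal lowers a normalized edge density, so it can happen only a bounded number of times.

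We use two published results.

- **Ramsey's theorem** [10]. For all $a,b$, there is an integer $\mathrm{Ram}(a;b)\ge a$ such that every coloring, with $b$ colors, of the pairs of a set of at least that size has a monochromatic subset of size $a$.
- **The Alon–Krivelevich–Sudakov theorem** [11]. There is an absolute constant $C_0$ with the following property. If a graph has maximum degree at most $\Lambda$ and every neighborhood spans at most $\Lambda^2/f$ edges, where $2\le f\le\Lambda^2$, then its chromatic number is at most $C_0\Lambda/\log f$.

Let $H$ be a graph with at most $pc$ vertices and with $e(H)$ edges. A *$(p,c)$-partition* divides its vertices into $p$ possibly empty *clusters* of at most $c$ vertices each. Define

$$Y=\frac{e(H)}{pc^2},\qquad X=\frac1{pc^2}\max_{(p,c)\text{-partitions}}\#\{\text{edges inside clusters}\}.\tag{4}$$

**Lemma 4.** *For every $K\ge1$, there is $\eta\in(0,1/4]$ with the following property. Let $c\ge1/\eta$ be even, and let $H$ have at most $pc$ vertices. Then, one can delete at most $(Y/20+X/\eta)pc$ vertices so that any $pc/2$ of the remaining vertices contain an independent set of size at least $Kp$.*

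**Proof:** Delete the vertices of degree more than $40c$. There are at most $Ypc/20$ of them.

Next, delete a maximal family of disjoint sets, each having at most $c$ vertices and spanning more than $\eta c^2$ edges. Suppose that the family has $p'$ sets. Any $\min(p,p')$ of them extend to a $(p,c)$-partition, so $\min(p,p')\le Xp/\eta$. The family covers at most $\min(p,p')c\le Xpc/\eta$ vertices.

In the remaining graph, each neighborhood splits into $80$ sets of at most $c/2$ vertices. Any two of these sets together span at most $\eta c^2$ edges. Thus, the neighborhood spans at most $\binom{80}2\eta c^2\le2\eta(40c)^2$ edges. By [11], the chromatic number is at most $40C_0c/\log(1/(2\eta))$. For small enough $\eta$, this is at most $c/(2K)$. The largest color class among any $pc/2$ vertices then has size at least $Kp$. ∎

For the rest of this section, $V$ is a set of $M$ vertices, where $M\ge2^J$ is a power of two. Let $G_1,\dots,G_{2^J}$ be graphs on $V$, each with at most $M$ edges. For $0\le\ell\le J$, split the indices into consecutive intervals of length $2^\ell$, called the *windows of level $\ell$*. For such a window $W$, let $G_W$ be the simple graph $\bigcup_{t\in W}G_t$.

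For a positive integer $K$, call a window $W$ of level $\ell$ *$K$-rich* if, for every $Z\subseteq V$ with $|Z|\le M/20$, the graph $G_W$ has an independent set of size $KM/2^\ell$ disjoint from $Z$. Let $\rho_\ell$ be the fraction of the windows of level $\ell$ that are not $K$-rich. The next lemma is the main step.

**Lemma 5.** *There is a constant $C(K)$, depending only on $K$, such that*

$$\sum_{\ell=0}^J\rho_\ell\le\frac25J+C(K).$$

**Proof:** Take $\eta$ from Lemma 4. Let $R=\lceil20/\eta\rceil$, and choose $b=2^s\ge40R$. Choose an even integer $c_R\ge1/\eta$, and define

$$c_i=2b\,\mathrm{Ram}(bc_{i+1};\,b+1),\qquad i=R-1,\dots,0.$$

Let $\ell_0=\lceil\log c_0\rceil$, and note that $\ell_0\ge sR$. All of these constants depend only on $K$.

Fix a level $\ell\in[\ell_0,J]$. For $0\le i\le R$, put

$$d_i=2^{\ell-si},\qquad p_i=M/d_i,\qquad\gamma_i=c_i/d_i.$$

We construct random windows $W_0\supset\dots\supset W_R$ and random sets $U_0\supseteq\dots\supseteq U_R$. The window $W_i$ will be uniform on level $\ell-si$, and we will have $|U_i|\le p_ic_i=\gamma_iM$. Let $H_i$ be the subgraph of $G_{W_i}$ induced by $U_i$, and let $X_i,Y_i$ be its parameters (4) with respect to $(p_i,c_i)$.

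*Step 1: Removing repeated pairs.* Let $\mu_j\in[0,1]$ be the average of $e(G_W)/(2^jM)$ over the windows of level $j$. This sequence is non-increasing in $j$. Hence, the numbers $\varepsilon_\ell=\mu_{\ell-sR}-\mu_\ell$ are nonnegative, and

$$\sum_{\ell=\ell_0}^J\varepsilon_\ell\le sR.\tag{5}$$

Choose $W_0$ uniformly on level $\ell$. Call a pair *repeated* if it is an edge in two different windows of level $\ell-sR$ inside $W_0$. The expected number of repeated pairs is at most $\varepsilon_\ell d_0M$.

Independently of $W_0$, draw a uniform subset of $V$ of size $\gamma_0M$. Delete both ends of every repeated pair inside it, and call the result $U_0$. A given pair lies in the drawn subset with probability at most $\gamma_0^2$. Since $p_0c_0^2=\gamma_0^2d_0M$, we obtain

$$\frac{\mathbb E|U_0|}{p_0c_0}\ge1-2c_0\varepsilon_\ell,\qquad\mathbb E[Y_0]\le1.\tag{6}$$

*Step 2: Passing to a shorter window.* Suppose that the construction has reached stage $i<R$. The window $W_i$ has $b$ *children*, namely its subwindows of level $\ell-s(i+1)$. Since $U_i$ contains no repeated pair, each edge of $H_i$ occurs in exactly one child. Color the edge by that child, and give all non-edges one additional color.

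Fix a $(p_i,c_i)$-partition that attains $X_i$. In each cluster, extract disjoint monochromatic sets of size $bc_{i+1}$ until fewer than $c_i/b$ vertices remain. Ramsey's theorem permits this. Independently in each cluster, select at most one extracted set, each with probability

$$\theta_i=\frac{bc_{i+1}}{c_i}=\frac{\gamma_{i+1}}{\gamma_i}.$$

This is possible because a cluster contains at most $1/\theta_i$ extracted sets.

Independently of these selections, choose a uniform child $W_{i+1}$. Let $U_{i+1}$ be the union of the selected sets whose color is not $W_{i+1}$. Then, $|U_{i+1}|\le p_ibc_{i+1}=p_{i+1}c_{i+1}$, as required.

*Step 3: Three estimates.* First, the selections are independent of the choice of the child. Thus, by induction, for every $v\in V$,

$$\mathbb P(v\in U_i\mid W_0,\dots,W_i)\le\gamma_i.\tag{7}$$

Second, let $z_i=\mathbb E|U_i|/(p_ic_i)\le1$. All but at most $p_ic_i/b$ vertices of $U_i$ lie in extracted sets. Each of these enters $U_{i+1}$ with probability at least $\theta_i(1-1/b)$. Since $p_{i+1}c_{i+1}=\theta_ip_ic_i$,

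$$z_{i+1}\ge(1-1/b)(z_i-1/b)\ge z_i-2/b.$$

With (6) and $b\ge40R$, this gives

$$1-z_i\le2c_0\varepsilon_\ell+\frac1{20}.\tag{8}$$

Third, every edge of $H_{i+1}$ is an edge of $H_i$ whose color is $W_{i+1}$. No edge inside a cluster survives to $H_{i+1}$: both of its ends would lie in the selected set of that cluster, so this set would have color $W_{i+1}$ and would be discarded. An edge between two clusters survives with probability at most $\theta_i^2/b$. Since $p_{i+1}c_{i+1}^2=(\theta_i^2/b)\,p_ic_i^2$, it follows that

$$\mathbb E[Y_{i+1}]\le\mathbb E[Y_i]-\mathbb E[X_i].$$

Together with (6), this gives

$$\mathbb E[Y_i]\le1,\qquad\sum_{i=0}^{R-1}\mathbb E[X_i]\le1.\tag{9}$$

*Step 4: Counting the windows that are not rich.* For each window $W$ that is not $K$-rich, fix a set $Z_W$ that witnesses this. For the other windows, let $Z_W=\emptyset$. By (7),

$$\mathbb E|U_i\cap Z_{W_i}|\le\gamma_iM/20=p_ic_i/20.$$

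Obtain $U_i'$ from $U_i$ by removing $Z_{W_i}$ and the vertices that Lemma 4 deletes from $H_i$. If $W_i$ is not $K$-rich, then Lemma 4 forces $|U_i'|<p_ic_i/2$. Apply Markov's inequality to the nonnegative variable $1-|U_i'|/(p_ic_i)$. By (8) and (9),

$$\frac{\rho_{\ell-si}}2\le\Big(2c_0\varepsilon_\ell+\frac1{20}\Big)+\frac1{20}+\frac1{20}+\frac{\mathbb E[X_i]}\eta.$$

Averaging over $i$, and using (9) and $R\eta\ge20$, we get

$$\frac1R\sum_{i=0}^{R-1}\rho_{\ell-si}\le\frac25+4c_0\varepsilon_\ell.$$

Sum this over $\ell\in[\ell_0,J]$. Every level in $[\ell_0,J-sR]$ has total weight one on the left, and there are at most $\ell_0+sR$ other levels. By (5), the lemma holds with $C(K)=\ell_0+sR+4c_0sR$. ∎

It remains to starve independent sets at many levels at the same time while respecting (1). The next theorem does this.

**Theorem 5.** *Let $r=1$, and fix $k\ge2$ and $\alpha\in(0,1)$. For every $A>0$, there is $D_0=D_0(A,k,\alpha)$ such that*

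$$\Delta_{\rm det}\ge A\,N\log D\qquad\text{whenever }D\ge D_0.$$

**Proof:** If $D>N^2$, then $T/N\ge(D-1)/k\ge N\sqrt D/(2k)$, and (3) proves the claim for large $D$. Hence, assume $D\le N^2$, so that $N$ is large when $D$ is.

Fix a deterministic algorithm and a positive integer $K$. Let $V$ be a set of $M$ users, where $M$ is the power of two with $N/2<M\le N$. A *round* consists of $\lambda=\lfloor M/k^2\rfloor$ slots. For large $N$, we have $\lambda\ge M/(2k^2)$. The graph of a round joins two users of $V$ if they are scheduled together in one of its slots. It has at most $\lambda\binom k2\le M$ edges.

A *frame* consists of $2^J$ rounds, where $J$ is the largest integer with $2^J\le\min(M,\tau/\lambda)$. Since $M>\sqrt D/2$ and $\tau/\lambda>D-1$, we have $J\ge\frac13\log D$ for large $D$. A frame has at most $\tau$ slots, so its entire schedule is determined by the blocks made before it. We can therefore construct the blocking sequence one complete frame at a time, applying Lemma 5 in each frame.

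Let $w=\lceil\log K\rceil+16$ and $\ell_1=\lceil\log(160Kk/\alpha)\rceil$. For large $J$, Lemma 5 gives $\sum_{\ell=\ell_1}^J(\frac9{10}-\rho_\ell)\ge J/4$. Hence, the levels of $[\ell_1,J]$ in some residue class modulo $w$ form a set $\mathcal C$ with

$$\sum_{\ell\in\mathcal C}\Big(\frac9{10}-\rho_\ell\Big)\ge\frac J{4w}.\tag{10}$$

*The attack.* We assign a set $I_W\subseteq V$ to each window whose level is in $\mathcal C$, working down from the highest level. Consider such a window $W$ with $d=2^\ell$ rounds. Let $P_W$ be the union of the sets already assigned to larger windows that contain $W$. Let $Z_W\subseteq V$ consist of:

1. the users in $P_W$;
2. the users scheduled together with a member of $P_W$ in some slot of $W$;
3. the users scheduled more than $40d/k$ times in $W$.

Call $W$ *successful* if it is $K$-rich and $|Z_W|\le M/20$. In that case, let $I_W$ be an independent set of $G_W$ of size $KM/d$ that avoids $Z_W$. Otherwise, let $I_W=\emptyset$. The adversary blocks each member of $I_W$ whenever that member is scheduled in $W$.

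*Feasibility.* By independence and item 2, at most one user has to be blocked in any slot. By item 3, each window uses at most $40KM/k$ blocks. Level $\ell$ has $2^{J-\ell}$ windows, so the frame uses at most

$$\frac{80KM}k\,2^{J-\ell_1}\le\frac{\alpha M}{2k^2}\,2^J\le\alpha\lambda2^J$$

blocks. The frame has $\lambda2^J$ slots, so (1) holds.

*The number of successful windows.* A window of $d$ rounds contains $d\lambda k\le dM/k$ transmissions. Thus, item 3 contributes at most $M/40$ users. Item 1 contributes at most $2KM2^{-w}$ users.

The levels of $\mathcal C$ above $\ell$ use at most $(80KM/k)2^{J-\ell-w}$ blocks in the frame. Each such block adds fewer than $k$ users to item 2 of one window of level $\ell$. Hence, items 1 and 2 together contribute at most $82KM2^{-w}$ users on average over the windows of level $\ell$.

By Markov's inequality, they contribute more than $M/40$ users in at most a fraction $3280K2^{-w}<1/10$ of these windows. Therefore, at least a fraction $\frac9{10}-\rho_\ell$ of the windows of level $\ell$ are successful.

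*The age.* In a successful window, each user of $I_W$ is starved for $d\lambda$ slots. The ages of these users in these slots sum to at least

$$\frac{KM}d\cdot\frac{(d\lambda)^2}2,$$

which is $KM\lambda/2$ per slot of the window. By item 1, no pair of a user and a slot is counted twice. Complete frames cover at least half of the horizon. Using (10), we obtain

$$\Delta\ge\frac12\cdot\frac{KM\lambda}{2N}\cdot\frac J{4w}\ge\frac K{384k^2w}\,N\log D.$$

Since $K/w\to\infty$ as $K\to\infty$, we may choose $K$ so that the coefficient is at least $A$, and then choose $D_0$. ∎

## VI. Conclusion

We studied the multi-user freshness game when the adversary knows which users are being scheduled. For fixed $k>k_a$ and fixed $\alpha$, a deterministic BS attains age of order $N+T/N$ if its feedback delay is $O(N)$. For longer delays, the per-slot limit $k_a$ governs the additional age. When $k_a\ge2$, this term has order $N^{1/k_a}\tau^{1-1/k_a}$, both for deterministic algorithms and for randomized algorithms facing a reactive adversary.

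When $k_a=1$, the two problems separate. For example, with no feedback and $T=N^2$, the ratio $\Delta_{\rm det}/\Delta_{\rm re}$ tends to infinity but is $O(\log\log N)$. Our lower bound on this ratio grows extremely slowly, because Lemma 5 iterates Ramsey's theorem. Its true order remains open.
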